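# ON THE LIMITS OF THE ANSTREICHER–TODD COMBINED PHASE I–PHASE II PROJECTIVE ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd's version of Anstreicher's projective algorithm takes its lower bounds from a two-constraint relaxation and its search directions from a second subproblem. We construct standard-form linear programs in $n$ variables on which it reduces the infeasibility to $\varepsilon$ in $O(n\ln(n/\varepsilon))$ iterations, while every choice of feasible solutions of the second subproblem, with arbitrary step sizes, needs

$$\Omega\!\left(\frac{n\ln(1/\varepsilon)}{(\ln n+\ln\ln(1/\varepsilon))^3}\right)$$

iterations. This holds for $48\le\ln(1/\varepsilon)\le \exp(n/24)/n$. The construction also gives a lower bound exponential in $n$ for any method that uses the same relaxation at its iterates and never raises the objective above the larger of its current value and its lower bound.

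**Keywords:** Linear programming, projective algorithm, combining phase I–phase II, worst-case complexity.

## 1. INTRODUCTION

We are concerned with the problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=0,\quad d^Tx=1,\quad \xi^Tx=0,\quad x\ge0,$$

in $n$ variables, where the vector of ones $e$ satisfies $Ae=0$ and $d^Te=\xi^Te=1$. A standard-form problem takes this shape once a homogenizing variable $\sigma=d^Tx$ and an artificial variable $\tau=\xi^Tx$ are appended.

Anstreicher [3] adapted Karmarkar's algorithm [10] to seek feasibility and optimality in (P) together. Todd [14] organized the method around two subproblems. A two-constraint relaxation (RP) supplies lower bounds in the manner of Todd and Burrell [15], and a subproblem (DFSP) selects the shortest direction satisfying certain linear constraints. Suppose that (P) is feasible and that $d^Tx>0$ for every nonzero $x\ge0$ with $Ax=0$. Then Theorem 3.1 of [14] shows that, with the step size prescribed there,

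$$\xi^Tx^k\le (e^Tx^k/n)\exp(-.3k/n).\tag{1.1}$$

Todd expected the choice of direction to be decisive for efficiency. We ask how much the best possible choice could improve (1.1).

In the worst case it can gain only logarithmic factors. Let $\Lambda=\ln(1/\varepsilon)\ge48$ and $\mu=\ln(n\Lambda)\le n/24$. We give an instance on which $e^Tx^k/n\le7n$ always, and on which $\Omega(n\Lambda/\mu^3)$ iterations are needed to reach $\xi^Tx^k\le\varepsilon$. The directions may be any feasible solutions of (DFSP), and the steps may go arbitrarily close to the boundary. Both may be planned with full knowledge of the instance. In particular, no such choice attains $O(n^{1-\gamma}L)$ iterations for a fixed $\gamma>0$, where $L$ is the input length. A weaker bound, still exponential in $n$ for suitable $\varepsilon$, uses only (RP) and the monotonicity properties established in [14].

The closest earlier results concern particular directions. Powell [13] showed that Karmarkar's algorithm can take a number of iterations proportional to $n$ on a discretized circle; see also Ji and Ye [8]. That bound lacks the factor $\ln(1/\varepsilon)$. Todd and Ye [16] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Bertsimas and Luo [6] showed that $O(\sqrt nL)$ is tight for several potential reduction methods. The exponential bounds of Allamigeon et al. [1, 2] and of Kaul and Végh [11] allow general directions, but require the trajectory to stay near a central path. As far as we know, no bound close to $n\ln(1/\varepsilon)$ has been published that leaves both direction and step free and assumes no neighborhood.

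Several ingredients of the example are borrowed. It approximates a conic by repeated folding, following Ben-Tal and Nemirovski [5] and Kaibel and Pashkovich [9]. A similar recursion for the square root underlies the example of [1], as explained in [11], and Bach et al. [4] use a lifted parabola against active-set methods. Repeating constraints to influence an interior-point method is the device of Deza, Nematollahi and Terlaky [7].

The argument runs as follows. In the plane of infeasibility $\tau$ and objective value $v$, the lower boundary of our example is nearly the parabola $v=-2\sqrt\tau$. Its tangent at height $v$ meets the axis $\tau=0$ at $v/2$. We show that (RP) cannot certify much more than $v/2$ at any point of value $v$, however that point is placed in the remaining dimensions. On the other hand, when $v$ is below the current bound $z$, the next iterate must lie on or below the line from the current one to $(0,z)$. Dividing $|z|$ by $\exp(D)$ uses up an amount of order $D^2$ of the room between this line and the parabola. On average, (RP) restores only $O(D\mu^3/n)$.

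Section 2 defines the class of algorithms and the example. Section 3 proves the lower bounds from one lemma on (RP). Sections 4 and 5 prove that lemma, and section 5 ends with a discussion of the scope of the results. All constants implicit in $O$ and $\Omega$ are absolute.

## 2. THE ALGORITHMS AND THE EXAMPLE

Let $x>0$ satisfy $Ax=0$ and $d^Tx=1$. Put $\Delta=\operatorname{diag}(x)$, $\bar c=\Delta c$, $\bar d=\Delta d$ and $\bar\xi=\Delta\xi$, and let $\Pi$ be the orthogonal projection onto the null space of $A\Delta$. The relaxation and its dual are

$$\text{(RP)}\qquad \min\{(\Pi\bar c)^T\bar x:\ (\Pi\bar d)^T\bar x=1,\ (\Pi\bar\xi)^T\bar x=0,\ \bar x\ge0\},$$

$$\text{(RD)}\qquad \max\{z:\ \Pi(\bar c-z\bar d-\lambda\bar\xi)\ge0\}.$$

If (P) is feasible, so is (RP). Its value $z(x)$, possibly $-\infty$, is then a lower bound on the value $z^*$ of (P).

At an iterate $x^k$, write $v^k=c^Tx^k$ and $\theta^k=\xi^Tx^k$, and suppose $\theta^k>0$. The algorithm of [14] sets $z^{k+1}=\max\{z^k,z(x^k)\}$. It then minimizes $\|g\|$ subject to the constraints of (DFSP):

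$$A\Delta g=0,\qquad e^Tg=0,\qquad \bar\xi^T(e+g)\le0,\tag{2.1}$$

$$(\bar c-v^k\bar d)^T(e+g)\le0\quad\text{if } v^k\ge z^{k+1},\tag{2.2}$$

$$(\bar c-z^{k+1}\bar d)^T(e+g)\le0.\tag{2.3}$$

If $z^{k+1}=-\infty$, then (2.3) means $\bar d^T(e+g)\le0$. The next iterate is $x^{k+1}=\Delta\hat x/\bar d^T\hat x$, where $\hat x=e+\alpha g$.

We work with a larger class. A **monotone run** is a finite sequence $(x^k,z^k)$ with $x^0=e$, $Ax^k=0$, $d^Tx^k=1$ and $x^k>0$, except that the last point need only be nonnegative, such that

- (R1) $z^k\le z^{k+1}\le\max\{z^k,z(x^k)\}$;
- (R2) $v^{k+1}\le\max\{v^k,z^{k+1}\}$.

The run is **balanced** if, in addition,

- (R3) $(z^{k+1}-v^{k+1})\,\theta^k\ge(z^{k+1}-v^k)\,\theta^{k+1}$ whenever $v^k<z^{k+1}$.

**Lemma 2.1.** Suppose $\theta^k>0$. Let $g$ be any solution of (2.1)–(2.3), and let $\alpha>0$ be any step with $\bar\xi^T\hat x\ge0$ and $\bar d^T\hat x>0$. Then (R2) and (R3) hold.

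**Proof:** Write $\hat x=(1-\alpha)e+\alpha(e+g)$. If $v^k\ge z^{k+1}$, then (2.2) gives $(\bar c-v^k\bar d)^T\hat x\le0$, which is (R2). Otherwise (2.1) gives $\bar\xi^T\hat x\le(1-\alpha)\theta^k$, so by (2.3)

$$(z^{k+1}\bar d-\bar c)^T\hat x\ \ge\ (1-\alpha)(z^{k+1}-v^k)\ \ge\ (z^{k+1}-v^k)\,\bar\xi^T\hat x/\theta^k\ \ge\ 0 .$$

Dividing by $\bar d^T\hat x$ gives both properties. ∎

We turn to the example. Fix $n$ and $\varepsilon$ with

$$\Lambda:=\ln(1/\varepsilon)\ge48,\qquad \mu:=\ln(n\Lambda)\le n/24,\tag{2.4}$$

and set $W=\lfloor n/(3\mu)\rfloor$ and $m=\lfloor\log_2(W\Lambda/3)\rfloor$. Then

$$W\ge8,\qquad \max\{7,\ln W\}\le m\le 1.5\mu,\qquad m(W+3)+5\le2mW\le n.$$

Let $\rho_m=1+1/W$. For $j=m,\dots,1$, choose a rational $r_j\in[\rho_j^{1-1/m},\rho_j]$ and put $\rho_{j-1}=r_j\rho_j$. Write $P_j=\ln\rho_j$. We have $1/(2W)\le P_m\le1/W$ and $(2-1/m)P_j\le P_{j-1}\le2P_j$. Since $(1-1/(2m))^m\ge1/2$, it follows that

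$$2^{j}P_j\le2P_0,\qquad \Lambda/24\le P_0\le\Lambda/3 .\tag{2.5}$$

In particular $\rho_0>7$ and $\rho_0^{-3}\ge\varepsilon$. Put $\eta=\rho_0^{-4}/W$ and $\chi=\cosh P_m$, and note that $\ln\chi\le P_m^2/2$.

The variables are $\sigma,\tau,f_1,f_2,f_3$ and, for each level $j=1,\dots,m$, three variables $t_j,u_j,w_j$ and at least $W$ variables $h_{ji}$. We take enough of the last kind to make the total $n$. Define the linear forms

$$a_0=(\sigma-f_1-f_2)/\rho_0,\qquad b_0=\rho_0(\tau+\eta f_2),$$

$$M_j=t_j+u_j+w_j,\qquad a_j=M_j/r_j,\qquad b_j=r_jw_j,\qquad \psi=a_m+b_m .$$

The equations $Ax=0$ are

$$t_j+w_j=a_{j-1},\qquad u_j+w_j=b_{j-1},\qquad h_{ji}=M_j,\qquad f_3=\rho_m^2b_m-a_m .\tag{2.6}$$

We minimize $c^Tx=-\psi$ subject to (2.6), $\sigma=1$, $\tau=0$ and $x\ge0$. Let $\mathcal C=\{x\ge0:Ax=0\}$ and $Q=\{x\in\mathcal C:\sigma=1\}$.

**Lemma 2.2.**

a) On $\mathcal C$ we have $a_j\le\rho_j^2b_j$ and $b_j\le\rho_j^2a_j$ for $j\ge0$, and $M_j\le\rho_{j-1}^2w_j$ for $j\ge1$.

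b) On $\mathcal C$ we have $\psi^2\le4\chi^2a_jb_j$ for all $j$.

c) $Q$ is bounded and generates $\mathcal C$. On $Q$ we have $\tau\le1$ and $\psi^2\le4\chi^2(\tau+\eta)$.

d) $Q$ contains a point with $\psi\ge2$, a strictly positive point, and a point whose only zero coordinate is $\tau$.

**Proof:** For $j=m$, the first two inequalities of (a) follow from $f_3\ge0$ and $w_m\le M_m$. If $a_j\le\rho_j^2b_j$, then $M_j\le\rho_{j-1}^2w_j$. Both $a_{j-1}$ and $b_{j-1}$ lie in $[w_j,M_j]$, so (a) follows by induction.

Part (b) for $j=m$ follows from (a). It extends to all $j$ because $a_{j-1}b_{j-1}=a_jb_j+t_ju_j$.

For (c), $a_0\ge0$ gives $f_1+f_2\le\sigma$, and $b_0\le\rho_0^2a_0$ gives $\tau\le\sigma$. By (2.6), every coordinate is then at most a fixed multiple of $\sigma$. Also $a_0b_0\le\tau+\eta$ on $Q$.

For the first point in (d), take $\sigma=\tau=1$, $f_1=f_2=0$ and $w_j=\min\{a_{j-1},b_{j-1}\}$. Inductively $a_jb_j=1$ and $r_j^{-2}\le a_j/b_j\le\rho_j^2$, so $f_3\ge0$ and $\psi\ge2$.

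For the other two, start from $a_m=b_m=1$ and work upward with $M_j=r_ja_j$, $w_j=b_j/r_j$ and $t_j=u_j=(M_j-w_j)/2$. This keeps $a_j=b_j$ and makes these variables positive. Take $f_1=1$ and any $f_2\in(0,b_0/(\rho_0\eta)]$, solve for $\sigma$ and $\tau$, and normalize. ∎

Apart from repetitions there are $N=4m+5$ coordinates. For each, choose a vertex of $Q$ maximizing it, and let $x'$ be the average of these vertices. Let $x''$ be a vertex maximizing $\psi$. The starting point is $x^0=x'/W+(1-1/W)x''$. It satisfies

$$x^0>0,\qquad \psi(x^0)\ge\psi^*:=2-2/W,\qquad x\le NWx^0\le7n\,x^0\quad\text{for all }x\in Q.\tag{2.7}$$

Rescale the variables so that $x^0$ becomes $e$, and let $d$ and $\xi$ be the unit vectors of $\sigma$ and $\tau$. Call the result $\mathrm P(n,\varepsilon)$. Since $Ae=0$ and $c$ does not involve $\sigma$ or $\tau$, it is exactly the embedding used in [3, 14] of a standard-form problem. By lemma 2.2, that problem has a bounded feasible region containing a strictly positive point.

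Neither $z(x)$ nor (R1)–(R3) is affected by the rescaling. We therefore keep the original coordinates in the proofs, with $\theta^k=\tau(x^k)/\tau(x^0)\ge\tau(x^k)$.

## 3. SLOW CONVERGENCE RESULTS

Call iterate $k$ **$\varepsilon$-accurate** if at least one of $\xi^Tx^k$, $|c^Tx^k-z^*|$ and $z^*-z^k$ is at most $\varepsilon$.

**Theorem 3.1.** Let $n$ and $\varepsilon$ satisfy (2.4). Consider runs on $\mathrm P(n,\varepsilon)$ with $z^0\le-1$, where $z^0=-\infty$ is allowed.

a) Todd's algorithm attains $\xi^Tx^k\le\varepsilon$ within $\lceil(10/3)\,n\ln(7n/\varepsilon)\rceil$ iterations.

b) Every monotone run needs $\Omega(\Lambda/\mu)$ iterations to produce an $\varepsilon$-accurate iterate.

c) Every balanced run needs $\Omega(n\Lambda/\mu^3)$ iterations to produce an $\varepsilon$-accurate iterate.

The proof uses two lemmas. The first says that (RP) certifies little more than half the current objective value. It is proved in sections 4 and 5.

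**Lemma 3.2.** There is a function $E:\mathbb R\to[0,\infty)$ with Lipschitz constant $1/8$ and

$$\sup E=O(m),\qquad \int_{\mathbb R}E=O(m^2P_0/W),$$

that has the following property. If $x\in Q$, $x>0$, $B\ge\rho_0^{-2}$ and $z(x)\ge-B$, then

$$\psi(x)\le2B\exp(E(\ln B)).$$

The second lemma measures the cost of raising the bound.

**Lemma 3.3.** Let $0<B'\le B<\psi\le2B'\exp(E)$ with $E\ge0$, and put $D=\ln(B/B')$. Then

$$\ln\frac{B'(\psi-B')}{B(\psi-B)}\ \ge\ \frac{D^2}{2}-4ED .$$

**Proof:** The left side is nonincreasing in $\psi$, so we may take $\psi=2B'\exp(E)$. It then equals $\Phi(D-E)-\Phi(-E)$, where $\Phi(s)=-s-\ln(2-\exp s)$ for $s<\ln2$. We have

$$\Phi'(-E)=-\frac{2(1-\exp(-E))}{2-\exp(-E)}\ge-2E,\qquad \Phi''(s)=\frac{2\exp s}{(2-\exp s)^2}>0,$$

and $\Phi''(s)\ge1$ for $s\ge-1/4$. If $E\le1/4$, the difference is therefore at least $D^2/2-2ED$. If $E>1/4$, it is at least $-2ED$ by convexity. In that case $D<E+\ln2\le4E$, so $D^2/2\le2ED$, and the claim again follows. ∎

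**Proof of theorem 3.1:** Part (a) follows from (1.1) and (2.7).

Write $\psi_k=\psi(x^k)=-v^k$ and $\tau_k=\tau(x^k)$. By (R1) and (R2),

$$\psi_k\ge\min\{\psi^*,-z^k\}.\tag{3.1}$$

Suppose $z^k\le-1/\rho_0$. Then $\psi_k\ge1/\rho_0$, and lemma 2.2(c) gives

$$\tau_k\ge\rho_0^{-2}/5-\eta>\rho_0^{-3}.\tag{3.2}$$

The same lemma gives $z^*\ge-2\chi\sqrt\eta\ge-\rho_0^{-2}$. Hence $z^*-v^k$ and $z^*-z^k$ are both at least $\rho_0^{-1}-\rho_0^{-2}>\rho_0^{-3}$. Since $\rho_0^{-3}\ge\varepsilon$, such an iterate is not $\varepsilon$-accurate. It therefore suffices to bound from below the first index $K$ with $z^K>-1/\rho_0$.

Let $B_k$ be the point of $[1/\rho_0,1]$ nearest to $-z^k$, and put $D_k=\ln(B_k/B_{k+1})\ge0$. Then $B_0=1$ and $B_K=1/\rho_0$, so

$$\sum_{k<K}D_k=P_0.\tag{3.3}$$

If $D_k>0$, then $z^{k+1}>z^k$ and $z^{k+1}\ge-B_{k+1}$. Thus (R1) gives $z(x^k)\ge-B_{k+1}$, and lemma 3.2 yields

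$$\psi_k\le2B_{k+1}\exp(E(\ln B_{k+1}))\qquad\text{whenever }D_k>0.\tag{3.4}$$

By (3.1), $\psi_k\ge B_k$ for $k<K$. So $D_k\le\ln2+\sup E=O(m)$, and (b) follows from (3.3) and (2.5).

Now let the run be balanced. Define

$$\omega(B,x)=B(\psi(x)-B)/\tau(x).$$

In the $(\tau,v)$ plane, this equals $1$ when the line through $(0,-B)$ and the image of $x$ is tangent to $v=-2\sqrt\tau$. It is smaller when the line cuts the parabola.

Let $k_0<K$ be the last index with $z^{k_0}\le-1$. We first show that

$$\omega(1,x^{k_0})\ge1-2/W.\tag{3.5}$$

Put $S_k=\min\{\psi^*,-z^k\}$. We claim that $\psi_k\ge S_k+(\psi^*-S_k)\tau_k$ for $k\le k_0$. Since $\tau_k\le1$, this holds for $k=0$, and for any $k$ it remains true when $S_k$ is decreased. Assume it for some $k<k_0$.

- If $S_{k+1}=\psi^*$, the claim for $k+1$ is (3.1).
- Otherwise $S_{k+1}=-z^{k+1}$ and $\psi_k-S_{k+1}\ge(\psi^*-S_{k+1})\tau_k>0$. Then (R3) gives the claim for $k+1$.

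Decreasing $S_{k_0}$ to $1$ proves (3.5).

Next let $k_0\le k<K$, and suppose $\omega(B_k,x^k)>0$. Let $I_k=[\ln B_{k+1},\ln B_k]$. The Lipschitz property gives $D_kE(\ln B_{k+1})\le\int_{I_k}E+D_k^2/16$. Hence (3.4) and lemma 3.3 imply

$$\ln\omega(B_{k+1},x^k)-\ln\omega(B_k,x^k)\ \ge\ \frac{D_k^2}{4}-4\int_{I_k}E.\tag{3.6}$$

This is trivially true if $D_k=0$. If $k+1<K$, then $B_{k+1}=-z^{k+1}<\psi_k$, and (R3) says that

$$\omega(B_{k+1},x^{k+1})\ge\omega(B_{k+1},x^k).\tag{3.7}$$

So $\omega$ stays positive, and (3.6) and (3.7) can be chained from $k_0$ to $K-1$. At the end of the chain, lemma 2.2(c) and (3.2) give

$$\omega(B_K,x^{K-1})\le\frac{\psi_{K-1}^2}{4\tau_{K-1}}\le\chi^2\Big(1+\frac1W\Big).$$

By (3.5), the total increase of $\ln\omega$ is thus at most $4/W$. The intervals $I_k$ do not overlap, and $D_k=0$ for $k<k_0$. Therefore

$$\sum_{k<K}D_k^2\le\frac{16}{W}+16\int_{\mathbb R}E=O(m^2P_0/W).$$

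Finally, (3.3) and the Cauchy–Schwarz inequality give

$$K\ \ge\ \frac{P_0^2}{\sum_{k<K}D_k^2}\ =\ \Omega(WP_0/m^2)\ =\ \Omega(n\Lambda/\mu^3).\qquad∎$$

**Corollary 3.4.** For all large $n$, and runs with $z^0\le-1$, the following hold.

a) There is a rational instance on which every monotone run needs $\Omega(\exp(n/24)/n^2)$ iterations to reach a feasible point.

b) There is an instance of binary length $L=O(n^2\ln^2n)$ on which every balanced run needs $\Omega(n^3/\ln^3n)$ iterations, and hence $\Omega(nL/\ln^5n)$, to produce an $\exp(-n^2)$-accurate iterate.

**Proof:** For (a), take $\Lambda=\exp(n/24)/n$ in theorem 3.1(b).

For (b), take $\Lambda=n^2$ in theorem 3.1(c), so that $m=O(\ln n)$. It remains to bound $L$. The interval allowed for $r_j$ has length at least $P_j/m\ge1/(2mW)$. We can therefore take $r_j$ to be a multiple of $1/(2mW)$, of size $O(P_j+\ln n)$. Then (2.6), without its repeated variables, has total size $O(n^2)$.

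By Cramer's rule, each coordinate of a vertex of $Q$ has size $O(n^2)$. Each coordinate of $x^0$ therefore has size $O(n^2\ln n)$. Write the repetitions as $h_{ji}=h_{j1}$; these equations keep coefficients $0,\pm1$ under the rescaling. The other equations and the objective have $O(\ln n)$ nonzero coefficients in all. ∎

## 4. ANALYZING THE TWO-CONSTRAINT LINEAR PROGRAMMING PROBLEM

Fix $x>0$ in $Q$ and a feasible solution $(z,\lambda)$ of (RD) at $x$. Define $s\ge0$ by $\Delta s=\Pi(\bar c-z\bar d-\lambda\bar\xi)$. We use two facts.

First, $s$ differs from $c-zd-\lambda\xi$ by a combination of the rows of $A$. Second, $A\Delta^2s=0$, so that

$$y:=\Delta^2s\in\mathcal C.\tag{4.1}$$

Thus the dual slack is the image of a primal point under the barrier Hessian, as with the dual certificates studied in [12]. We shall apply lemma 2.2 to $y$ as well as to $x$.

The first fact provides multipliers $\alpha_{j-1},\beta_{j-1},\pi_{ji},\pi$ for which the linear form with coefficient vector $s$ is

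$$\begin{aligned}
-\psi-z\sigma-\lambda'\tau&+\sum_{j=1}^m\big[\alpha_{j-1}(t_j+w_j-a_{j-1})+\beta_{j-1}(u_j+w_j-b_{j-1})\big]\\
&+\sum_{j,i}\pi_{ji}(h_{ji}-M_j)+\pi(f_3+a_m-\rho_m^2b_m).
\end{aligned}$$

Here $\lambda'=\lambda/\tau(x^0)$. The numbers $\pi_{ji}$ and $\pi$ are components of $s$, and so are nonnegative. Put

$$\alpha_m=1-\pi,\qquad\beta_m=1+\pi\rho_m^2,\qquad H_j=\sum_i\pi_{ji},\qquad \alpha_j'=\alpha_j/r_j,\qquad\beta_j'=r_j\beta_j .$$

Reading off the coefficients of $\sigma,t_j,u_j,w_j$ gives

$$s_\sigma=-z-\alpha_0/\rho_0\ge0,\tag{4.2}$$

$$\begin{aligned}
s_{t_j}&=\alpha_{j-1}-\alpha_j'-H_j\ge0,\\
s_{u_j}&=\beta_{j-1}-\alpha_j'-H_j\ge0,\\
s_{w_j}&=\alpha_{j-1}+\beta_{j-1}-\alpha_j'-\beta_j'-H_j\ge0.
\end{aligned}\tag{4.3}$$

**Lemma 4.1.** $\alpha_j'+\beta_j'\ge2$ for $j=1,\dots,m$.

**Proof:** We show by downward induction that $\alpha_ja+\beta_jb\ge2\sqrt{ab}$ for all positive numbers $a,b$ with $\rho_j^{-2}\le a/b\le\rho_j^2$. For $j=m$ the left side is $a+b+\pi(\rho_m^2b-a)\ge a+b$.

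Assume the statement for $j$. Let $a,b$ be in the range for $j-1$, and put $M=\max\{a,b\}$ and $w=\min\{a,b\}$. By (4.3),

$$\alpha_{j-1}a+\beta_{j-1}b\ \ge\ \alpha_j'(M-w)+(\alpha_j'+\beta_j')w\ =\ \alpha_j(M/r_j)+\beta_j(r_jw).$$

The pair $(M/r_j,r_jw)$ has product $ab$ and ratio in $[r_j^{-2},\rho_j^2]$, which completes the induction. Now take $(a,b)=(1/r_j,r_j)$. ∎

The repeated variables enter through the next lemma. Let

$$\delta_j=\min\{1,2P_{j-1}\}/W,$$

so that $W^{-2}\le\delta_j\le1/8$ and $\ln\chi\le\delta_j$. From now on, variables and forms written without an argument are evaluated at $x$.

**Lemma 4.2.** If $S\ge\alpha_{j-1}$, then $S\ge\alpha_j'$ and

$$(\beta_j'-S)\,(u_j/M_j)^2\le\delta_j\,(S-\alpha_j').\tag{4.4}$$

The same holds with $\beta_{j-1}$ and $t_j$ in place of $\alpha_{j-1}$ and $u_j$.

**Proof:** By (4.1), $\pi_{ji}=M_j(y)/M_j^2$, so $H_j\ge WM_j(y)/M_j^2$. Lemma 2.2(a), applied to $y$, gives

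$$s_{u_j}u_j^2=u_j(y)\le(1-\rho_{j-1}^{-2})M_j(y)\le W\delta_jM_j(y)\le\delta_jH_jM_j^2 .$$

From $s_{t_j}\ge0$ we get $0\le H_j\le S-\alpha_j'$. From $s_{w_j}\ge0$ we get $s_{u_j}\ge\beta_j'-\alpha_{j-1}\ge\beta_j'-S$. These inequalities give (4.4). The second statement is symmetric. ∎

## 5. BOUNDING THE ACCUMULATED ERROR

We now construct the function $E$ of lemma 3.2. Each level contributes an error that is concentrated near its fold and near the end of its range.

For $1\le j\le m$, put

$$\ell_j(q)=\min\Big\{1,\ \max\big\{\sqrt{\delta_j},\ \operatorname{dist}(q,\{-P_{j-1},0\})\big\}\Big\}.$$

Let $\gamma_j(q)=64\delta_j/\ell_j(q)$ on $[-P_{j-1},2P_{j-1}]$, and let $\gamma_{m+1}(q)=3P_m$ on $[-P_m,2P_m]$. Each $\gamma_j$ is zero outside its interval. With $\kappa=1/(8(m+1))$, define the $\kappa$-Lipschitz majorants

$$\Gamma_j(q)=\sup_{q'}\ \big[\gamma_j(q')-\kappa|q-q'|\big].$$

Finally set $E_m=\Gamma_{m+1}$ and, for $j=m,\dots,1$,

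$$F_j(q)=\max\{E_j(q+\ln r_j),\,E_j(q-\ln r_j)\},\qquad E_{j-1}=F_j+\Gamma_j .$$

All these functions are nonnegative and independent of $x$. Each $E_j$ and $F_j$ has Lipschitz constant at most $1/8$.

**Lemma 5.1.** $\sup E_0=O(m)$ and $\int E_0=O(m^2P_0/W)$.

**Proof:** Let $G_j=\sup\gamma_j$. Then $G_j=64\sqrt{\delta_j}$ for $j\le m$, and $G_{m+1}=3P_m$. The first claim follows from $\sup E_0\le\sum_jG_j$.

For $0<h<G_j$, the set $\{\gamma_j>h\}$ consists of at most two intervals. Every point of $\{\Gamma_j>h\}$ lies within $(G_j-h)/\kappa$ of this set. Integrating over $h$ gives

$$\int\Gamma_j\le\int\gamma_j+2G_j^2/\kappa .$$

For $j\le m$ we have $\int_0^1dq/\max\{q,\sqrt{\delta_j}\}\le1+\ln W$, and so

$$\int\gamma_j\le192\,\delta_j(P_{j-1}+1+\ln W).$$

Since $\delta_j\le1/W$, $\delta_j\le2P_{j-1}/W$ and $\ln W\le m$, we obtain $\int\Gamma_j=O(mP_{j-1}/W)$. The same bound holds for $j=m+1$, because $P_m\le1/W$.

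Now $\int F_j\le2\int E_j$, so (2.5) gives

$$\int E_0\le\sum_{j=1}^{m+1}2^{j-1}\int\Gamma_j=O(m^2P_0/W).\qquad∎$$

**Lemma 5.2.** Let $0\le j\le m$ and $q\ge-P_j$. If $\exp q\ge\alpha_j$, then

$$\ln\frac{\psi}{2a_j}\le q+E_j(q).$$

The same holds with $\beta_j$ and $b_j$ in place of $\alpha_j$ and $a_j$.

**Proof:** By lemma 2.2(a) and (b), the left side is at most $\ln\chi+P_j\le2P_j$. This settles the case $q>2P_j$ for every $j$. It also settles $j=m$, since $q+\gamma_{m+1}(q)\ge2P_m$ on $[-P_m,2P_m]$.

Assume both statements for $j$. We prove the first for $j-1$; the second follows in the same way from the symmetric half of lemma 4.2.

Drop the subscript $j$ from $M,u,w,\alpha',\beta',\delta,\ell,\gamma,F$. Write $P=P_{j-1}$, $\nu=u/M$ and $\varphi=\ln(\psi/(2a_{j-1}))$. Since $M=r_ja_j$, $w=b_j/r_j$ and $\ln r_j\le P_j$, the induction hypothesis gives

$$\ln\frac{\psi}{2M}\le q'+F(q')\qquad\text{if } q'\ge-P\text{ and }\exp q'\ge\alpha',\tag{5.1}$$

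$$\ln\frac{\psi}{2w}\le q'+F(q')\qquad\text{if } q'\ge0\text{ and }\exp q'\ge\beta'.\tag{5.2}$$

Also $a_{j-1}=M(1-\nu)$, so

$$\varphi\le2\nu+\ln\frac{\psi}{2M}\qquad\text{if }\nu\le1/2.\tag{5.3}$$

Let $-P\le q\le2P$ and $S=\exp q\ge\alpha_{j-1}$. It suffices to show that

$$\varphi\le q+F(q)+\gamma(q).\tag{5.4}$$

*Case 1: $q<0$.* By lemmas 4.1 and 4.2, $\beta'-S\ge(S-\alpha')+2(1-S)>0$. So (4.4) gives

$$\nu^2\le\delta\,\min\Big\{1,\ \frac{S-\alpha'}{2(1-S)}\Big\}.$$

In particular $\nu\le1/2$. Put $q'=\ln\max\{\alpha',\exp(-P)\}$ and $D=q-q'\ge0$. By (5.1), (5.3) and the Lipschitz property of $F$,

$$\varphi\le q+F(q)+2\nu-D/2 .$$

We always have $2\nu-D/2\le2\sqrt\delta$. A second estimate depends on which term defines $q'$.

- If $\exp q'=\alpha'$, then $S-\alpha'\le SD$ and $1-S\ge S|q|$. Hence $2\nu\le\sqrt{2\delta D/|q|}\le D/2+\delta/|q|$.
- Otherwise $D=q+P$. If this is positive, then $2\nu\le2\sqrt\delta\le D/2+2\delta/(q+P)$.

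In either event $2\nu-D/2\le2\delta/\ell(q)\le\gamma(q)$, which proves (5.4).

*Case 2: $q\ge0$.* Write $\ell=\ell(q)$ and $G=\gamma(q)/2=32\delta/\ell$.

If $\beta'\le S\exp G$, apply (5.2) with $q'=q+G$. Since $a_{j-1}\ge w$, we get $\varphi\le q+F(q)+2G$, which is (5.4).

Otherwise $\beta'-S\ge SG$. Lemma 4.1 gives $S-\alpha'\le(\beta'-S)+2(S-1)$, and $S-1\le S\min\{1,q\}\le S\ell$. So (4.4) yields

$$\nu^2\le\delta\,(1+2\ell/G)=\delta+\ell^2/16<1/4 .$$

By lemma 2.2(b), $\psi\le2\chi\sqrt{Mw}\le2\chi M$. Using (5.3), $\ell\le q+\sqrt\delta$ and $\ln\chi\le\delta\le\sqrt\delta/2$, we find

$$\varphi\le2\sqrt\delta+\ell/2+\ln\chi\le3\sqrt\delta+q/2 .$$

Thus $\varphi-q\le3\sqrt\delta-q/2$. This is at most $3\sqrt\delta$, and also at most $9\delta/(2q)$ if $q>0$. It is therefore at most $5\delta/\ell\le\gamma(q)$, and (5.4) follows because $F\ge0$. ∎

**Proof of lemma 3.2:** Put $E(q)=E_0(q+P_0)$. Lemma 5.1 gives the stated bounds on $E$.

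Suppose $z(x)\ge-B$ with $B\ge\rho_0^{-2}$. By duality, (RD) has a feasible solution with $z\ge-B$, and (4.2) gives $\alpha_0\le\rho_0B$. Apply lemma 5.2 with $j=0$ and $q=\ln(\rho_0B)\ge-P_0$. Since $a_0\le1/\rho_0$,

$$\psi\le2a_0\rho_0B\exp(E_0(q))\le2B\exp(E(\ln B)).\qquad∎$$

We close with the scope of these results. Theorem 3.1(c) covers Todd's direction with any line search, and every other direction satisfying (2.1)–(2.3), whether or not it is a combination of the projected vectors $\bar c$, $\bar d$ and $\bar\xi$. With $z^0=-1$, constraint (2.2) never arises. The theorem then also covers Anstreicher's improved direction, as described in section 5 of [14], which makes the other two inequalities tight.

The obstruction lies in the interplay between these constraints and the bounds from (RP). Indeed, if $z^0=z^*$ were supplied, then for an optimal $x^*$ the direction $g=nx^*/e^Tx^*-e$ would be admissible, and one step would solve the problem.

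The theorem makes no claim about methods that obtain bounds from separate dual iterates, or from (RP) at points other than the iterates. Nor does it cover methods that give up (R2), preprocess the problem, or finish by a rounding procedure outside the run. Within the balanced class, the upper and lower bounds on our example differ by a factor $O(\mu^3)$ when $\varepsilon\le1/n$. We do not know whether this factor can be removed.
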